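\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title[Trajectories of almost optimal strategies]{Payoff trajectories of almost optimal strategies in finite stochastic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterize the finite zero-sum stochastic games with perfect monitoring in which all pairs of almost optimal strategies of a long game keep the expected average payoff almost constant. The property fails already in a $2\times 2$ absorbing game. If a public randomization device is available, a linear system describes all limit trajectories of the accumulated payoff.
\end{abstract}

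\maketitle

\section{Presentation}

A finite zero-sum stochastic game is given by finite sets $S$ (states), $I$ and $J$ (moves), a payoff $f:S\times I\times J\to[-1,1]$ to player 1, and a transition $q:S\times I\times J\to\Delta(S)$. Both maps are extended bilinearly to mixed moves. States and moves are observed, and strategies may depend on the whole history. At stage $m$ the state is $s_m$, the mixed moves are $x_m,y_m$, the realized moves are $i_m,j_m$ and the payoff is $f_m$. The value $v_n(s)$ of the $n$ stage game $G_n(s)$ converges to a limit $v(s)$ \cite{BK}.

The {\bf trajectory} of a pair of strategies in $G_n(s)$ is
$$\gamma(t)=\frac1n\,\E\sum_{m=1}^{[tn]}f_m,\qquad t\in[0,1].$$
With one player, Sorin, Venel and Vigeral \cite{SVV} proved that if $v_n$ converges uniformly, then \emph{every} almost optimal play has a trajectory close to $tv(s)$. With two players they gave a counterexample. It has infinitely many states, since a separate subgame is designed for each even length. We ask in which finite games the conclusion of their theorem survives, and what replaces it in the others. We use their property {\bf P} in qualitative form:

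\medskip
\noindent For every $\eta>0$ there are $\varepsilon>0$ and $n_0$ such that, for all $n\ge n_0$ and $s\in S$, every pair of $\varepsilon$-optimal strategies in $G_n(s)$ satisfies $\sup_t|\gamma(t)-tv(s)|\le\eta$.
\medskip

Let $\cL(s)$ be the set of {\bf limit trajectories}: the uniform limits of trajectories of $\varepsilon_k$-optimal pairs in $G_{n_k}(s)$, with $n_k\to\infty$ and $\varepsilon_k\to0$. By Ascoli's theorem, {\bf P} says that each $\cL(s)$ reduces to $t\mapsto tv(s)$.

We will show that the only obstruction to {\bf P} is a trade. One player concedes current payoff, and the other accepts in exchange a risk of transition that only both together can trigger. The following definitions make this precise.

\medskip
{\bf Safe moves.} Put $D(s,i,j)=\sum_{s'}q(s'|s,i,j)v(s')-v(s)$. Passing to the limit in the recursive formula for $v_n$ shows that the matrix $D(s,\cdot,\cdot)$ has value $0$. A mixed move $x$ is $\delta$-\emph{safe} at $s$ if $D(s,x,j)\ge-\delta$ for all $j$, and $y$ is $\delta$-safe if $D(s,i,y)\le\delta$ for all $i$. \emph{Safe} means $0$-safe. The safe moves form two polytopes $X(s)$ and $Y(s)$.

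\medskip
{\bf Classes.} Given $C\subset S$ and $s\in C$, let $\kappa(s,x,y)\in\mathbb R_+^S$ be the restriction of $q(\cdot|s,x,y)$ to $S\setminus C$. Its mass is written $|\kappa(s,x,y)|$. The pair $(x,y)$ \emph{stays in} $C$ if this mass is $0$. A \emph{rectangle} of $C$ at $s$ is a set $I'\times J'$ whose entries all stay in $C$, where each of $I'$ and $J'$ contains the support of a safe move.

A nonempty set $C$ is \emph{communicating} if $v$ takes a single value $v(C)$ on it, each of its states has a rectangle, and each of its states can be reached from any other, with positive probability, by successive entries of rectangles. Two communicating sets that meet have a communicating union. Hence the maximal ones, called \emph{classes}, are disjoint. The classes and the remaining singletons are the \emph{blocks}.

On a class $C$, consider the finite Markov decision process whose moves at $s$ are the pairs of vertices of $X(s)$ and $Y(s)$ that stay in $C$. Let $g^+(C)$ and $g^-(C)$ be the largest and the smallest mean payoff on an ergodic set of a pure stationary policy.

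\medskip
{\bf Exits.} The \emph{exits} of a block $C$ are the nonzero vectors of the following forms, with $s\in C$ and $x,y$ safe at $s$:
\begin{itemize}
\item \emph{plain}: $\kappa(s,x,y)$;
\item \emph{unilateral}: $\kappa(s,i,y)$ with $D(s,i,y)=0$, or $\kappa(s,x,j)$ with $D(s,x,j)=0$, where in both cases $(x,y)$ stays in $C$;
\item \emph{joint}: $\kappa(s,i,j)$, where $(x,y)$, $(i,y)$ and $(x,j)$ stay in $C$.
\end{itemize}
They generate a convex cone $\cK(C)\ni0$. It is polyhedral, as one sees by decomposing $x$ and $y$ into vertices. The \emph{drift} of a vector $\kappa$ is $D(\kappa)=\sum_{s'}\kappa(s')(v(s')-v(C))$, so that $D(\kappa(s,x,y))=D(s,x,y)$. Plain and unilateral exits have drift $0$.

\medskip
{\bf Trades.} A class $C$ admits an \emph{upward trade} if $g^+(C)>v(C)$ and $C$ has a joint exit of negative drift. It admits a \emph{downward trade} if $g^-(C)<v(C)$ and $C$ has a joint exit of positive drift. Once $v$ is known, these conditions can be checked by a finite inspection.

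\section{Examples and comments}

1) In the following game a star marks an absorbing payoff.
$$\begin{array}{c|c|c|}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{\text{Left}}&\multicolumn{1}{c}{\text{Right}}\\ \cline{2-3}
\text{Top}&1&0\\ \cline{2-3}
\text{Bottom}&0&-1^*\\ \cline{2-3}
\end{array}$$
Top and Right each guarantee $0$, so $v_n=0$ for all $n$. The pair (Top, Left) is safe and pays $1$, and (Bottom, Right) gives a joint exit of drift $-1$. This is an upward trade, and it persists under small changes of the four payoffs. By Proposition \ref{trade}, there are $\varepsilon_n$-optimal strategies, with $\varepsilon_n\to0$, whose expected average payoff tends to $1/2$ on the first half of the game and to $-1/2$ on the second.

The idea is to play Bottom and Right at stage $m<n$ with probability $(n-m)^{-1/2}$ each. The risk of absorption then offsets the current payoff, and the trajectory approaches $t(1-t)$. Each rare move is used about $\sqrt n$ times, which is often enough for the opponent to check its frequency.

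\smallskip
2) In the Big Match one row is absorbing and the other is not. There is no joint exit, so Theorem \ref{main} gives {\bf P}.

\smallskip
3) The closest earlier results concern smaller sets of strategies. Catoni, Oliu-Barton and Ziliotto \cite{COZ} obtain a constant payoff in all finite discounted games for \emph{exactly} optimal pairs. Sorin and Vigeral \cite{SV} obtain it in finite discounted absorbing games for almost optimal \emph{stationary} pairs. Asymptotically optimal strategies are also discussed in \cite{COZ}. The example above and Section \ref{disc} show that neither theorem extends to all almost optimal pairs. In finite horizon, Ragel and Ziliotto \cite{RZ}, following Oliu-Barton \cite{OB}, construct one almost optimal Markov pair with constant payoff.

\smallskip
4) Communicating sets, unilateral and joint exits, and the control of joint exits by statistical tests come from the theory of non-zero-sum games: see Vieille \cite{V}, Solan \cite{So}, and Solan and Vieille \cite{SoV}. We adapt these notions to safe moves. Unilateral and joint absorption are also separated in \cite{SV}, where survival probabilities of the form $(1-t)^c$ appear. Section \ref{conv} uses the classical construction of a policy from an occupation measure \cite{Pu}.

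\section{Main result}

A \emph{public device} draws, before each stage, an independent uniform variable that both players observe. It does not change the values.

\begin{theo}\label{main}
In a finite stochastic game, with or without a public device, {\bf P} holds if and only if no class admits a trade.

More precisely, $\gamma(t)\le tv(s)$ for all $s$, $t$ and $\gamma\in\cL(s)$ if and only if no class admits an upward trade. The symmetric statement holds for downward trades.
\end{theo}

The proof goes through a description of the limit trajectories. A {\bf flow} from $s$ assigns to each block $C$ a measurable function $p_C:[0,1)\to[0,1]$ and a locally finite measure $\nu_C$ on $[0,1)$ with values in $\cK(C)$. To each class it also assigns a measurable function $g_C:[0,1)\to[g^-(C),g^+(C)]$. If $C$ is not a class we require $p_C=0$ and put $g_C=0$. Finally, for every block $C$,
\begin{gather}
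p_C(t)=\mathbf 1_C(s)+\sum_{C'}\nu_{C'}([0,t])(C)-|\nu_C([0,t])|\quad\text{for almost all }t,\label{F1}\\
p_C(t)\big(g_C(t)-v(C)\big)\,dt+(1-t)\,D(\nu_C(dt))=0.\label{F2}
\end{gather}
Here $p_C$ stands for the probability of being in $C$, $g_C$ for the payoff earned there, and $\nu_C$ for the mass that leaves $C$. The conditions are linear in $(p_C,p_Cg_C,\nu_C)$. The trajectory of the flow is $\gamma(t)=\int_0^t\sum_Cp_Cg_C$.

\begin{theo}\label{flow}
Consider a finite stochastic game and a state $s$.

a) With or without a public device, every element of $\cL(s)$ is the trajectory of a flow from $s$.

b) With a public device, the trajectory of every flow from $s$ belongs to $\cL(s)$.
\end{theo}

\subsection{Notation}
Let $\theta_m=1/n$ for $m\le n$ and $\theta_m=0$ afterwards, and let $r_m=\sum_{k>m}\theta_k$. Stage $m$ takes place at \emph{time} $1-r_m$. For $t<1$, $N(t)$ is the number of stages of time at most $t$. The proofs use only that $\theta$ is nonincreasing, has sum $1$, and satisfies $\theta_1\to0$. We write $\mathcal F_m$ for the public information available when the moves of stage $m$ are chosen.

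By Mertens and Neyman \cite{MN}, for each $\eta>0$ there are $n_0$ and a strategy of each player that guarantees $v(s)$ up to $\eta$ in $G_n(s)$, for all $s$ and all $n\ge n_0$. Let $\theta'_m\ge0$ be nonincreasing weights of sum $r\le1$. By Abel summation, the same strategies guarantee $rv(s)$ up to $\eta+2n_0\theta'_1$ for the payoff $\sum\theta'_mf_m$. Let $\eta$ tend to $0$ slowly as $\theta_1\to0$. We obtain strategies $\sigma^\circ,\tau^\circ$ and $\rho\to0$ such that
\begin{equation}\label{MN}
\sigma^\circ\text{ and }\tau^\circ\text{ guarantee }rv(s)\text{ up to }\rho\text{ whenever }\theta'_1\le\theta_1.
\end{equation}

\subsection{From strategies to flows}
We prove Theorem \ref{flow} a). Take a sequence of $\varepsilon$-optimal pairs $(\sigma,\tau)$, with $\varepsilon\to0$ and $\theta_1\to0$, whose trajectories converge to $\gamma$. The index of the sequence is omitted. Put $\omega=\varepsilon+\rho+\theta_1$, $\delta=\sqrt\omega$ and
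$$Z_m=\E\Big[\sum_{k\ge m}\theta_kf_k\,\Big|\,\mathcal F_m\Big]-r_{m-1}v(s_m).$$
Given $(s,x,y)$, call a move $i$ \emph{bad} if $D(s,i,y)<-\delta$, and a move $j$ bad if $D(s,x,j)>\delta$. Let $T$ be the first stage $m$ such that $|Z_m|>\delta$, or one of $x_m,y_m$ is not $\delta$-safe, or a bad move was played at stage $m-1$.

\begin{lem}\label{stop}
For every $t<1$, $\Prob(T\le N(t)+1)\to0$.
\end{lem}

\begin{proof}
Since $t$ can be increased, it suffices to consider the event $T\le N=N(t)$. No unilateral deviation gains more than $2\varepsilon$. We use three deviations.

Let $R$ be a bounded stopping time. Player 1 can start $\sigma^\circ$ at $R$ if $Z_R<0$, and player 2 can start $\tau^\circ$ at $R$ if $Z_R>0$. Hence
\begin{equation}\label{Z}
\E|Z_R|\le4\varepsilon+2\rho\le4\omega.
\end{equation}
In particular $\Prob(\max_{m\le N}|Z_m|>\delta)\le4\delta$.

Next let $R$ be the first stage at which $y_R$ is not $\delta$-safe. If $R\le N$, player 1 can play a move $i$ with $D(s_R,i,y_R)>\delta$ and then start $\sigma^\circ$. From stage $R$ on, this yields at least $r_{R-1}v(s_R)+(1-t)\delta-2\theta_1-\rho$. By (\ref{Z}),
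\begin{equation}\label{R}
(1-t)\,\delta\,\Prob(R\le N)\le6\omega.
\end{equation}

Finally let $R$ be the first stage at which $i_R$ is bad. Player 1 can draw his moves privately according to $\sigma$ and, if $R\le N$, discard $i_R$ and start $\sigma^\circ$. Given $\mathcal F_R$ and $i_R$, this yields at least $r_{R-1}v(s_R)-\rho$ from stage $R$ on. Conforming yields at most
$$r_{R-1}v(s_R)+2\theta_1-(1-t)\delta+\E[Z_{R+1}\mid\mathcal F_R,i_R].$$
Since $R+1$ is a stopping time, (\ref{Z}) gives (\ref{R}) again. The last two arguments apply to player 2 as well.
\end{proof}

\begin{lem}\label{bounded}
Fix $t<1$. Among the stages $m<T$ with $m\le N(t)$, the expected number of those at which the state changes block, or lies in no class, is bounded along the sequence.
\end{lem}

\begin{proof}
Only stages $m<T$ with $m\le N(t)$ are counted in this proof. The martingale $M_m=\E[\sum_k\theta_kf_k\mid\mathcal F_m]$ is bounded by $1$, and
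\begin{equation}\label{M}
M_{m+1}-M_m=\theta_m(f_m-v(s_m))+r_m(v(s_{m+1})-v(s_m))+Z_{m+1}-Z_m.
\end{equation}
Suppose that $m+1<T$ and $v(s_{m+1})\ne v(s_m)$. As $S$ is finite, $|M_{m+1}-M_m|$ then exceeds a positive constant, once $\omega$ is small. Since $\sum_m\E(M_{m+1}-M_m)^2\le1$, the expected number of changes of $v$ is bounded.

It is enough to prove the lemma along subsequences on which the expected number of uses of each triple $(z,i,j)\in S\times I\times J$ either is bounded or tends to infinity. In the second case call the triple \emph{frequent}. Draw an arrow $z\to z'$ if $q(z'|z,i,j)>0$ for some frequent triple $(z,i,j)$. We have just seen that arrows preserve $v$.

Every arrow $z\to z'$ lies on a cycle. Indeed, let $U$ consist of $z'$ and the states reachable from it by arrows. No frequent triple leaves $U$, so the expected number of departures from $U$ is bounded. Entries exceed departures by at most one, so no frequent triple enters $U$ from outside. Thus $z\in U$.

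Each point of $X(z)$ dominates a fixed positive multiple of some vertex, and $\delta$-safe moves approach $X(z)$ as $\delta\to0$. The same holds for $Y(z)$. So there is $c\in(0,1)$ such that, for small $\delta$ and $m<T$, we have $x_m\ge c$ on the support $I_m$ of some safe move and $y_m\ge c$ on the support $J_m$ of some safe move. If $(z,i,j)$ is frequent, then for some $(I',J')$ the quantity
$$\E\sum_m\mathbf 1\{s_m=z,\ I_m=I',\ J_m=J'\}\,x_m(i)y_m(j)$$
is unbounded. At these stages, each entry of $(I'\cup\{i\})\times(J'\cup\{j\})$ has probability at least $c^2x_m(i)y_m(j)$. All these entries are therefore frequent at $z$.

It follows that the strongly connected component of $z$ for the arrows is a communicating set, and that $(i,j)$ stays in it. Thus a frequent triple is based in a class and stays in that class.
\end{proof}

Distances in the next lemma are taken in the $\ell^1$ norm.

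\begin{lem}\label{cone}
Let $\eta>0$. If $\delta$ is small enough, then for every block $C$, every $z\in C$ and every $\delta$-safe pair $(x,y)$ at $z$,
$$\operatorname{dist}\big(\kappa(z,x,y),\cK(C)\big)\le\eta\,|\kappa(z,x,y)|+x(\text{bad moves})+y(\text{bad moves}).$$
\end{lem}

\begin{proof}
Otherwise there are counterexamples $(x^k,y^k)$ with $\delta_k\to0$. We may assume that $z$ and the sets of bad moves are fixed, and that $(x^k,y^k)$ converges to a pair $(x,y)$, which is then safe. Omit $z$ and put $\kappa^k=\kappa(x^k,y^k)$. If $\kappa(x,y)\ne0$, then $\kappa^k$ converges to a plain exit, a contradiction.

So $(x,y)$ stays in $C$. Let $I_1=\{i:\kappa(i,y)\ne0\}$ and $J_1=\{j:\kappa(x,j)\ne0\}$. Both $x^k(I_1)$ and $y^k(J_1)$ tend to $0$ and are $O(|\kappa^k|)$. Write
\begin{align*}
\kappa^k={}&\sum_{i\in I_1}x^k(i)\kappa(i,y^k)+\sum_{j\in J_1}y^k(j)\kappa(x^k,j)\\
&-\sum_{i\in I_1,\,j\in J_1}x^k(i)y^k(j)\kappa(i,j)+\sum_{i\notin I_1,\,j\notin J_1}x^k(i)y^k(j)\kappa(i,j).
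\end{align*}
The third sum is $o(|\kappa^k|)$, and the fourth is a nonnegative combination of joint exits. In the first sum, bad moves contribute at most their probability. Any other $i\in I_1$ satisfies $|D(i,y^k)|\le\delta_k$, so $\kappa(i,y)$ is a unilateral exit. Replacing $\kappa(i,y^k)$ by $\kappa(i,y)$ changes the sum by $o(|\kappa^k|)$. The second sum is handled in the same way, and we reach a contradiction.
\end{proof}

We now construct the flow. For a block $C$, let $\chi_m=\mathbf 1\{m<T,\ s_m\in C\}$. Define three measures on $[0,1)$ by placing at time $1-r_m$ the masses
$$\theta_m\E\chi_m,\qquad\theta_m\E[\chi_mf_m],\qquad\E[\chi_m\kappa(s_m,x_m,y_m)].$$
By Lemma \ref{bounded} they are locally bounded. Along a subsequence they converge vaguely, for every $C$, to measures of the form $p_C\,dt$, $p_Cg_C\,dt$ and $\nu_C$. The same lemma gives $p_C=0$ if $C$ is not a class, and Lemma \ref{stop} gives $\gamma(t)=\int_0^t\sum_Cp_Cg_C$. Four conditions remain.

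\emph{Values of $\nu_C$.} The expected number of bad moves played at stages $m<T$ with $m\le N(t)$ is at most $2\Prob(T\le N(t)+1)$, which tends to $0$. The distance to $\cK(C)$ is sublinear. Lemmas \ref{bounded} and \ref{cone} therefore give $\int\varphi\,d\nu_C\in\cK(C)$ for every continuous $\varphi\ge0$ with compact support in $[0,1)$. So $\nu_C$ takes its values in $\cK(C)$.

\emph{Equation (\ref{F1}).} Count the entries into $C$ and the departures from $C$. With Lemma \ref{stop}, this shows that $\E\chi_{N(t)+1}$ converges to the right side of (\ref{F1}) for all $t$ outside a countable set. Dominated convergence identifies the limit with $p_C$.

\emph{Equation (\ref{F2}).} Multiply (\ref{M}) by $\chi_m$ and sum over the stages of a time interval contained in $[0,t]$:
$$\E\sum\chi_m\big[\theta_m(f_m-v(C))+r_mD(s_m,x_m,y_m)\big]=\E\sum\chi_m(Z_m-Z_{m+1}).$$
The last sum telescopes on each run of consecutive stages with $\chi_m=1$. A run contributes at most $2\delta$ in absolute value, unless it ends at stage $T-1$, in which case it contributes at most $\delta+2$. The expected number of runs is bounded, and $\Prob(T\le N(t)+1)\to0$. So the right side tends to $0$, which gives (\ref{F2}).

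\emph{Values of $g_C$.} Let $C$ be a class and $\eta>0$. Let $H$ be the unnormalized $\lambda$-discounted value of the decision process on $C$, extended by $0$ outside $C$. One of the finitely many pure stationary policies is optimal \cite{Pu}, so $\lambda\max_CH\le g^+(C)+\eta$ for small $\lambda$. Fix such a $\lambda$. Bellman's equation gives
$$f(z,x,y)+\sum_{z'}q(z'|z,x,y)H(z')-H(z)\le g^+(C)+\eta$$
for the moves of this process. By bilinearity it holds for all safe pairs that stay in $C$. By compactness, for some constant $c'$ and all small $\delta$, it holds for all $\delta$-safe pairs with the right side replaced by $g^+(C)+2\eta+c'|\kappa(z,x,y)|$.

Apply this at stage $m$, multiply by $\theta_m\chi_m$, sum over a time interval and take expectations. By Abel summation, the terms $\theta_m(H(s_m)-H(s_{m+1}))$ contribute at most $2\theta_1\|H\|_\infty$ per run. The terms in $\kappa$ contribute $O(\theta_1)$. In the limit $p_Cg_C\le p_C(g^+(C)+2\eta)$ almost everywhere. Since $\eta$ is arbitrary and the lower bound is symmetric, Theorem \ref{flow} a) is proved.\qed

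\subsection{Enforcing an agreement}
A $\delta$-\emph{agreement} is a pair $(\sigma,\tau)$ together with a bounded stopping time $T_0$. After every history before $T_0$ both prescribed moves must be $\delta$-safe, and at $T_0$ the players start $\sigma^\circ$ and $\tau^\circ$. The \emph{accounts} of the two players are
\begin{align*}
A_m&=\sum_{k<m}\big[\theta_k(f_k-v(s_k))+r_kD(s_k,x_k,j_k)\big],\\
B_m&=\sum_{k<m}\big[\theta_k(f_k-v(s_k))+r_kD(s_k,i_k,y_k)\big].
\end{align*}
Each player can compute his account from his own strategy and the observed play.

\begin{lem}\label{enforce}
Let $\eta>0$, and suppose that a $\delta$-agreement satisfies
$$\E\max_{m\le T_0}\max(|A_m|,|B_m|)\le\eta^2.$$
Then its trajectory is within $2\eta$ of the trajectory of a pair of $(\eta+\delta+2\theta_1+2\rho)$-optimal strategies.
\end{lem}

\begin{proof}
We have
$$r_kv(s_{k+1})-r_{k-1}v(s_k)=r_k(v(s_{k+1})-v(s_k))-\theta_kv(s_k).$$
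So if player 1 follows $\sigma$ before a bounded stopping time $R$, then against any strategy of player 2,
\begin{equation}\label{account}
\E\Big[\sum_{k<R}\theta_kf_k+r_{R-1}v(s_R)\Big]=v(s)+\E A_R.
\end{equation}
Let $R$ be the first stage $m$ such that $A_m<-\eta$ or $m=T_0$, and let player 1 start $\sigma^\circ$ at $R$. Each increment of $A$ before $T_0$ is at least $-\delta-2\theta_1$, so $A_R\ge-\eta-\delta-2\theta_1$. By (\ref{MN}) and (\ref{account}), player 1 guarantees $v(s)-\eta-\delta-2\theta_1-\rho$, while the value is within $\rho$ of $v(s)$.

Player 2 acts symmetrically, and stops when $B_m>\eta$. By Markov's inequality, these two modifications affect the play with probability at most $\eta$.
\end{proof}

Our agreements use two operations inside a class $C$, with a parameter $\alpha\in(0,1)$.

To \emph{travel} to $z\in C$, choose at every other state a rectangle with an entry that can lead closer to $z$, in the graph defined by the rectangles. Each player uses a safe move supported in his side of the rectangle with probability $1-\alpha$, and the uniform distribution on that side with probability $\alpha$. These moves are $2\alpha$-safe and stay in $C$. The expected number of stages needed to reach $z$ is finite and does not depend on $\theta$.

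To \emph{earn} $g^+(C)$ or $g^-(C)$, travel to a corresponding ergodic set and follow the corresponding policy. To earn an intermediate amount $g$ on a time interval, split the interval between these two operations. By the ergodic theorem and Abel summation, the weighted payoff is then $g$ times the length of the interval, up to an error that tends to $0$ in $L^1$ as $\theta_1\to0$.

As long as the players carry out these operations, the terms in $D$ of both accounts vanish.

\begin{prop}\label{trade}
Let $C$ be a class with $b=g^+(C)-v(C)>0$, and let $\kappa$ be a joint exit of $C$ with $d=-D(\kappa)/|\kappa|>0$. Let $s\in C$ and $t\in(0,1)$. There are $\varepsilon_n$-optimal pairs in $G_n(s)$, with $\varepsilon_n\to0$, that use no public device and whose trajectories $\gamma_n$ satisfy
$$\gamma_n(t)-tv(s)\longrightarrow d\,(1-t)\big(1-(1-t)^{b/d}\big).$$
\end{prop}

\begin{proof}
Write $\kappa=\kappa(z,i,j)$, with $(x,y)$ as in the definition of a joint exit. Note that $x(i)=y(j)=0$. For a large integer $K$ put $\beta=(1-t)^{1/K}$, and define $\alpha>0$ by $\alpha^2d|\kappa|=b(1-\beta)$. Then $\alpha\to0$ as $K\to\infty$.

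Period $\ell=1,\dots,K$ runs from time $1-\beta^{\ell-1}$ to time $1-\beta^\ell$. In each period the players travel to $z$, play $((1-\alpha)x+\alpha i,(1-\alpha)y+\alpha j)$ once, and then earn $g^+(C)$. An operation that is unfinished at the end of the period is abandoned. Let $T_0$ be the first stage outside $C$, or $N(t)+1$ if this is smaller. This defines a $2\alpha$-agreement.

Fix $K$ and let $\theta_1\to0$. At the special stage $m$ of period $\ell$, the move $j$ has probability $\alpha$, and $D(z,x_m,j_m)=-\alpha d|\kappa|\mathbf 1\{j_m=j\}$. Associate to this period the variable
$$\beta^{\ell-1}\big(b(1-\beta)-\alpha d|\kappa|\mathbf 1\{j_m=j\}\big)=\beta^{\ell-1}\alpha d|\kappa|\big(\alpha-\mathbf 1\{j_m=j\}\big).$$
Uniformly up to $T_0$, the account $A$ differs from a partial sum of these variables by $O(1-\beta)$, due to the current period, plus an error that tends to $0$ in $L^1$. The variables are martingale differences, with total variance at most
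$$K\alpha^3d^2|\kappa|^2\le4\alpha\log\frac1{1-t}.$$
The same holds for $B$. By Doob's inequality, Lemma \ref{enforce} applies with $\eta\to0$ when first $\theta_1\to0$ and then $K\to\infty$.

In this double limit, the probability of remaining in $C$ tends to
$$\lim_K(1-\alpha^2|\kappa|)^K=(1-t)^{b/d}.$$
A departure lowers $v$ by $d$ on average, so $\E v(s_{T_0})\to v(s)-d(1-(1-t)^{b/d})$. Apply (\ref{MN}) to the stages from $T_0$ to $N(t)$, and then (\ref{account}). Up to $\rho$, the trajectory of the agreement at $t$ equals
$$v(s)+\E A_{T_0}-r_{N(t)}\E v(s_{T_0}).$$
This has the announced limit. It remains to let $K$ grow slowly with $n$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
If a class admits an upward trade, Proposition \ref{trade} gives a limit trajectory with $\gamma(t)>tv(s)$.

Conversely, let $\gamma\in\cL(s)$ and take a flow given by Theorem \ref{flow} a). By (\ref{F2}),
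\begin{equation}\label{u}
u(t):=-\sum_CD(\nu_C([0,t]))=\int_0^t\sum_Cp_C(\xi)\big(g_C(\xi)-v(C)\big)\frac{d\xi}{1-\xi}.
\end{equation}
By (\ref{F1}), $\sum_Cp_Cv(C)=v(s)-u$ almost everywhere. Hence $(1-t)u'=\gamma'-v(s)+u$, that is,
\begin{equation}\label{dev}
\gamma(t)-tv(s)=(1-t)\,u(t).
\end{equation}
Suppose that there is no upward trade. Then for each class $C$, either $g^+(C)\le v(C)$ or $D\ge0$ on $\cK(C)$. In both cases $p_C(g_C-v(C))\le0$ almost everywhere, in the second by (\ref{F2}). So $u\le0$ and $\gamma(t)\le tv(s)$. Exchanging the players gives the statement on downward trades.\qed

\subsection{From flows to strategies}\label{conv}
We prove Theorem \ref{flow} b). Fix a flow with trajectory $\gamma$, a time $t\in(0,1)$ and an integer $K$. Put $h=\alpha=t/K$.

\emph{Discretization.} For negative times set $p_C=\mathbf 1_C(s)$ and $\nu_C=0$. Period $\ell$ is the interval $[(\ell-1)h,\ell h]$. Let $p_C^\ell$, $p_C^\ell g_C^\ell$ and $\nu_C^\ell$ be the averages over this period of $p_C(\xi)$, $p_C(\xi)g_C(\xi)$ and $\nu_C((\xi-h,\xi])$. Then $p_C^0=\mathbf 1_C(s)$, $\nu_C^\ell\in\cK(C)$, and $\sum_{\ell=1}^K|\nu_C^\ell|\le|\nu_C([0,t])|$. Equation (\ref{F1}) gives
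\begin{equation}\label{bal}
\Lambda_C^\ell:=p_C^\ell+|\nu_C^\ell|=p_C^{\ell-1}+\sum_{C'}\nu_{C'}^\ell(C).
\end{equation}
Put $e_C^\ell=(1-(\ell-1)h)D(\nu_C^\ell)+hp_C^\ell(g_C^\ell-v(C))$. By (\ref{F2}), the measure $D(\nu_C)$ has a density $\psi$ that is bounded on $[0,t]$. Writing $\psi^h(\xi)=h^{-1}\int_{\xi-h}^\xi\psi$, we get
\begin{equation}\label{err}
\sum_{\ell=1}^K|e_C^\ell|\le\int_0^t|\psi^h-\psi|+h\int_0^t|\psi|\longrightarrow0\qquad(K\to\infty).
\end{equation}

\emph{The agreement.} To \emph{attempt} an exit $\kappa$ associated with a safe pair $(x,y)$, the players travel to the state where it is based. They then act as follows, using the device:
\begin{itemize}
\item for a plain exit, with probability $\alpha^2$ they play $(x,y)$ once;
\item for a unilateral exit of player 1, with probability $\alpha$ they play $((1-\alpha)x+\alpha i,y)$ once, and similarly for player 2;
\item for a joint exit, they play $((1-\alpha)x+\alpha i,(1-\alpha)y+\alpha j)$ once.
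\end{itemize}
The stage so played, if any, is a \emph{trial}. In all three cases, the attempt leaves the block according to the vector $\alpha^2\kappa$.

Write $\nu_C^\ell=\sum_ac_a\kappa_a$, with finitely many exits $\kappa_a$ and $c_a\ge0$. Period $\ell$ begins with a series of \emph{rounds}. In a round that starts in block $C$, the device chooses among three options:
\begin{itemize}
\item attempt $\kappa_a$, with probability $c_a/\Lambda_C^\ell$;
\item close the series, with probability $\alpha^2p_C^\ell/\Lambda_C^\ell$;
\item do nothing, with the remaining probability.
\end{itemize}
Since $|\kappa_a|$ may be less than $1$, the probabilities of the first two options may add up to more than $1$. We therefore multiply them all by a constant $\zeta\in(0,1]$, smaller than every $|\kappa_a|$ used. Once the series is closed, the players earn $g_C^\ell$ until the period ends. This is possible because $p_C^\ell>0$ only if $C$ is a class. One uniform variable supplies as many independent draws as needed, so a round need not use a stage.

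The agreement ends at stage $N(t)+1$. It ends earlier after a move outside the prescribed supports, or after a period whose series is unfinished. It is a $2\alpha$-agreement.

\emph{Law of the rounds.} First ignore early termination. The blocks in which the successive rounds start form a Markov chain that does not depend on $\theta$. Suppose that period $\ell$ starts with the distribution $p^{\ell-1}$. The expected numbers $n_C$ of rounds started in $C$ form the smallest nonnegative solution of
$$n_C=p_C^{\ell-1}+(1-\zeta\alpha^2)\,n_C+\sum_{C'}n_{C'}\,\zeta\alpha^2\,\frac{\nu_{C'}^\ell(C)}{\Lambda_{C'}^\ell}.$$
Blocks with $\Lambda_C^\ell=0$ are never reached, by (\ref{bal}), and are omitted. Again by (\ref{bal}), $\Lambda_C^\ell/(\zeta\alpha^2)$ is a solution. Therefore
\begin{equation}\label{rounds}
n_C\le\Lambda_C^\ell/(\zeta\alpha^2).
\end{equation}
So the series closes almost surely, and it closes in $C$ with probability at most $p_C^\ell$. Since $\sum_Cp_C^\ell=1$, equality holds. By induction this is true in every period.

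For fixed $K$, the expected number of stages spent in rounds is bounded. As $\theta_1\to0$, their total weight and the probability of early termination tend to $0$. The trajectory of the agreement at time $\ell h$ thus tends to $\sum_{k=1}^\ell\sum_Chp_C^kg_C^k=\gamma(\ell h)$.

\emph{The accounts.} To a round of period $\ell$ that starts in $C$, associate
$$V=\begin{cases}(1-(\ell-1)h)\,D(s_m,x_m,j_m)&\text{if it has a trial, at stage }m,\\ h\,(g_C^\ell-v(C))&\text{if it closes the series,}\\ 0&\text{otherwise.}\end{cases}$$
Uniformly up to $T_0$, the account $A$ differs from a partial sum of these variables by $O(h)$, plus an error that tends to $0$ in $L^1$ as $\theta_1\to0$.

The conditional mean of $V$ is $\zeta\alpha^2e_C^\ell/\Lambda_C^\ell$. By (\ref{rounds}), the expected sum of the absolute values of these means is at most $\sum_{\ell,C}|e_C^\ell|$.

At a trial, $D(s_m,x,j_m)=0$ almost surely, for each of the three kinds of exit. Thus $|D(s_m,x_m,j_m)|\le2\alpha$. We also have $|D(s_m,x_m,j_m)|\le2|\kappa(s_m,x_m,j_m)|$. By (\ref{rounds}),
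$$\E\sum V^2\le4\alpha\sum_C|\nu_C([0,t])|+4Kh^2.$$
This bound and (\ref{err}) tend to $0$ as $K\to\infty$, and the same estimates hold for $B$.

By Doob's inequality and Lemma \ref{enforce}, for every $\eta>0$ and all small $\theta_1$ there is an $\eta$-optimal pair whose trajectory is within $\eta$ of $\gamma$ on $[0,t]$. On $[t,1]$ the distance grows by at most $2(1-t)+\theta_1$. Letting $t\to1$ and $\eta\to0$ completes the proof.\qed

\section{Extensions}

\subsection{Discounted case}\label{disc}
Let $\theta$ be any nonincreasing probability on the stages, and evaluate a play by $\sum_m\theta_mf_m$. Define the trajectory by $\gamma(t)=\E\sum_{m\le N(t)}\theta_mf_m$, with $\gamma(1)$ the total expected payoff. The proofs of Section 3 were written for such weights, and the constructions work for every $\theta$ with $\theta_1$ small enough. This gives the following result.

\begin{theo}
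Theorems \ref{main} and \ref{flow} and Proposition \ref{trade} hold along every sequence of nonincreasing evaluations with $\theta_1\to0$. In particular, in a finite stochastic game, {\bf P} is equivalent to its discounted counterpart.
\end{theo}

\subsection{Additive transitions}
Games in which one player controls the transitions are considered in \cite[Section 5.2]{SVV}. For finite games with perfect monitoring, the control may be shared.

\begin{theo}
If a finite stochastic game has transitions of the form $q(\cdot|s,i,j)=q_1(\cdot|s,i)+q_2(\cdot|s,j)$, then {\bf P} holds. This includes games with switching control and games with perfect information.
\end{theo}

\begin{proof}
We have $\kappa(s,i,j)=\kappa(s,i,y)+\kappa(s,x,j)-\kappa(s,x,y)$, so there is no joint exit.
\end{proof}

\subsection{Absorbing games}
Suppose that all states but $s$ are absorbing, with constant payoffs. Then $\{s\}$ is a block. If it is a class that admits an upward trade, put $b=g^+(\{s\})-v(s)$, and let $d$ be the largest value of $-D(\kappa)/|\kappa|$ over its joint exits.

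\begin{theo}
In a finite absorbing game, with or without a public device,
$$\max_{\gamma\in\cL(s)}\gamma(t)=tv(s)+d\,(1-t)\big(1-(1-t)^{b/d}\big)$$
if there is an upward trade. Otherwise the maximum is $tv(s)$. The minimum is given by the symmetric formula.
\end{theo}

\begin{proof}
The pairs $(\sigma^\circ,\tau^\circ)$ show that $t\mapsto tv(s)$ belongs to $\cL(s)$. With Theorem \ref{main}, this settles the case without an upward trade.

In the other case, Proposition \ref{trade} shows that the right side is attained. For the upper bound take a flow, and write $p,\nu$ for its components at $\{s\}$. The other blocks have no exit. By (\ref{F1}) and (\ref{u}), almost everywhere,
$$u\le d\,|\nu([0,t])|=d(1-p),\qquad(1-t)u'\le bp\le b(1-u/d).$$
Hence $(1-u/d)(1-t)^{-b/d}$ is nondecreasing, and $u(t)\le d(1-(1-t)^{b/d})$. We conclude by (\ref{dev}).
\end{proof}

Call an entry absorbing if its probability of absorption is positive.

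\begin{theo}
Fix the absorption probabilities of a finite absorbing game. Then {\bf P} holds for all choices of the stage payoffs and absorbing payoffs of the entries if and only if no $2\times2$ submatrix has exactly one absorbing entry.
\end{theo}

\begin{proof}
A joint exit $\kappa(s,i,j)$ yields such a submatrix: add a row from the support of $x$ and a column from the support of $y$.

Conversely, label such a submatrix as in Section 2. Give (Top, Left) the stage payoff $1$ and (Bottom, Right) the absorbing payoff $-1$, and set all other payoffs to $0$. Top and Right still guarantee $0$, and the upward trade of Section 2 is present.
\end{proof}

\subsection{Open questions}
Without a public device, Theorem \ref{flow} gives only an inclusion, and we do not determine $\cL(s)$ in general. Also, when there is no trade, our proof of {\bf P} gives no rate. The exact dependence of $\eta$ on $\varepsilon$, which is linear in the one-player theorem of \cite{SVV}, remains to be found.

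\end{document}
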